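# Approximation Results for Length-Bounded Cut and Related Problems in Undirected and Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *Length-Bounded Cut* problem. Given a graph with $n$ vertices, $m$ edges, a source $s$, a sink $t$ and a bound $\ell$, we want to delete as few edges as possible so that every remaining $s$-$t$ path is longer than $\ell$. With unit lengths this is a special case of Label Cut. Its best known approximation ratios in terms of the graph size are $O(\sqrt m)$ and, in simple graphs, $O(n^{2/3})$. They date from 2006 and match the integrality gap of the natural linear program.

We improve both ratios for undirected graphs and for directed acyclic graphs. Firstly, for arbitrary nonnegative integer lengths, we give a deterministic polynomial time algorithm with ratio $O(\mathrm{OPT}\cdot\log m\log \ell)$. Secondly, for unit lengths, we obtain the ratios $O(m^{1/3}\log^{2/3}m)$ and, in simple graphs, $O(\sqrt{n\log n})$. For vertex deletion with unit lengths the ratio drops from $O(\sqrt n)$ to $O(n^{1/3}\log^{2/3}n)$. Thirdly, in the same graph classes, the method applies to weighted cuts, Shortest Path Interdiction and DAG Vertex Deletion. Directed graphs with cycles are not covered.

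## 1 Introduction

In many cut problems one decision destroys several edges at once. The Label Cut problem of Zhang, Tang, Zhao, Cai and Li [15] models this by giving every edge a label. It asks for the fewest labels whose edges form an $s$-$t$ cut. In their application the labels are atomic attacks, and a label cut stops every attack scenario. They gave an $O(\sqrt m)$-approximation algorithm and asked for better algorithms for Label Cut and its relatives.

We take up this question for the Length-Bounded Cut problem, in which a defender has to stop only the scenarios that finish by a deadline.

Formally, an instance consists of a graph $G=(V,E)$ with $n$ vertices and $m$ edges, nonnegative integer edge lengths $\lambda(e)$, two distinct vertices $s,t$, and an integer bound $\ell$. Parallel edges are allowed. A set $F\subseteq E$ is a *length-bounded cut* if $\mathrm{dist}_{G-F}(s,t)>\ell$, and $\mathrm{OPT}$ is the minimum size of such a set. In the *vertex version*, $F$ is a subset of $V\setminus\{s,t\}$. Every deletion costs one unless we say otherwise.

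We consider only feasible instances, and we discard the vertices that $s$ cannot reach. Logarithms are to base 2, and $\log\ell$ is read as 1 when $\ell\le 2$.

To see the relation to Label Cut, suppose that all lengths are 1. Make copies $(v,0),\dots,(v,\ell)$ of each vertex. For each edge $e$ leading from $u$ to $v$, add the arcs $(u,i)\to(v,i+1)$ with label $e$. The label cuts between $(s,0)$ and the copies of $t$ are then exactly the length-bounded cuts.

### 1.1 Related Works

Length-bounded cuts were studied in the 1970s in connection with Menger's theorem [10]. With unit lengths the problem is polynomial time solvable for $\ell\le3$ [11] and **NP**-hard for $\ell\ge4$ [2].

For unit lengths, Baier et al. [2] gave the ratio $O(\min\{\ell,\sqrt m\})$, the ratio $O(n^{2/3})$ in simple graphs, and the ratio $O(\sqrt n)$ for the vertex version. These bounds hold in all directed and undirected graphs. They also showed that the minimum cut can exceed the maximum fractional length-bounded flow by factors $\Theta(n^{2/3})$ for edges and $\Theta(\sqrt n)$ for vertices. Chlamtáč and Kolman [3] improved the constant in the bound $O(\ell)$. To our knowledge, the bounds in terms of $n$ and $m$ have not been improved since [2].

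Lee [9] showed that no constant ratio is possible under the Unique Games Conjecture. Golovach and Thilikos [6] showed that the problem is **W**[1]-hard when parameterized by $\mathrm{OPT}$.

The algorithm of [15] for Label Cut first removes labels greedily and then computes an ordinary minimum cut. Zhang, Fu and Tang [14] gave two-stage algorithms for unweighted Label Cut with ratios $O(\sqrt{m/\mathrm{OPT}})$ and $O(n^{2/3}/\mathrm{OPT}^{1/3})$. The worst instances for this approach are therefore those with a *small* optimum. For general Label Cut such instances are hard. Series-parallel instances express monotone formulas, so by a theorem of Marx [12] no ratio depending only on $\mathrm{OPT}$ is possible unless **FPT** = **W**[2]. See [7] for stronger bounds.

### 1.2 Our Results

We show that, for Length-Bounded Cut, the instances with a small optimum can be approximated well. All our algorithms are deterministic, and all our results assume that $G$ is undirected or is a directed acyclic graph.

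Firstly, for arbitrary lengths, we find a cut of size $O(\mathrm{OPT}^2\log m\log\ell)$ in polynomial time (Theorem 2.2). We know of no earlier polynomial time guarantee that is polynomial in $\mathrm{OPT}$ and polylogarithmic in $m$ and $\ell$.

Secondly, we combine this with the two-stage approach and obtain the following ratios for unit lengths and unit costs (Theorem 3.1).

| Version | Previous ratio [2] | New ratio (undirected or acyclic) |
|---|---|---|
| Edge deletion | $O(\sqrt m)$ | $O(m^{1/3}\log^{2/3}m)$ |
| Edge deletion, simple graphs | $O(n^{2/3})$ | $O(\sqrt{n\log n})$ |
| Vertex deletion | $O(\sqrt n)$ | $O(n^{1/3}\log^{2/3}n)$ |

Thirdly, we treat arbitrary deletion costs (Theorem 3.2), Shortest Path Interdiction (Theorem 4.1) and DAG Vertex Deletion (Theorem 4.2).

These ratios cannot come from rounding the natural linear program. Take an $s$-$t$ path of $p$ edges, give each edge $p$ parallel bypasses of length 2, and let $\ell=3p/2$ with $p$ even. The value $2/p$ on each edge of the path is a fractional cut of total value 2. On the other hand, $\mathrm{OPT}>p/2=\Omega(\sqrt m)$.

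We therefore use a different lower bound. The algorithm packs $s$-$t$ walks with low congestion, and these walks may be *much longer* than $\ell$. We require only that each walk is nearly shortest between its consecutive visits to earlier walks. If the packing cannot be continued, an ordinary minimum cut in an auxiliary graph raises the $s$-$t$ distance substantially. If it can be completed, then after any few deletions the pieces of the long walks can be reassembled into a short one (Lemma 2.5).

The packing uses the standard exponential weights, as in [5]. Lemma 2.5 is similar in spirit to the restoration lemma of Afek et al. [1], but we do not use that result.

## 2 An $O(\mathrm{OPT}\cdot\log m\log\ell)$-Approximation Algorithm for Length-Bounded Cut

We treat the edge and vertex versions together. In this section $G$ is an undirected or directed acyclic graph with $N$ vertices. A set $D\subseteq V\setminus\{s,t\}$ of *deletable* vertices is given, and a cut must be a subset of $D$.

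The edge version reduces to this form. Subdivide each edge $e$ into two edges of lengths $\lambda(e)$ and 0, and let $D$ be the set of new vertices. Then $N=n+m=O(m)$.

Our plan is to raise the $s$-$t$ distance in rounds. One round is given positive integers $k$ and $M$ such that deleting some $k$ vertices raises the distance by at least $M$. It deletes at most $6k$ vertices and raises the distance by more than $\rho$, where
$$T=4k\lceil\log(4N)\rceil,\qquad \rho=\frac{M}{50\,T}.$$

Let $d(v)=\mathrm{dist}_G(s,v)$. The *excess* of a walk $W$ from $u$ to $v$ is its reduced length
$$\mathrm{ex}(W)=\lambda(W)-\bigl(d(v)-d(u)\bigr).$$
The excess is nonnegative by the triangle inequality, and it is additive under concatenation. Hence a subwalk has no larger excess than the whole walk. The task of one round is to destroy all $s$-$t$ paths of excess at most $\rho$.

We first build a directed graph $H$ whose nodes are divided into ordered *layers*, with a source $s'$ and a sink $t'$.

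* If $G$ is acyclic, let $H=G$, $s'=s$ and $t'=t$. Each node is a layer by itself, and the layers are in topological order.
* If $G$ is undirected, each vertex $v$ has the two copies $(v,i)$ with $i\in\{\lfloor d(v)/\rho\rfloor,\ \lfloor d(v)/\rho\rfloor+1\}$, and $(v,i)$ belongs to layer $i$. For each edge $\{u,v\}$, in each direction, there is an arc $(u,i)\to(v,j)$ whenever $i\le j$. Let $s'=(s,0)$ and $t'=(t,\lfloor d(t)/\rho\rfloor+1)$.

A node inherits the value $d$ and the deletability of its vertex, and an arc inherits the length of its edge. So a walk in $H$ projects to a walk in $G$ with the same length and excess.

A walk in $H$ is *flat* if it lies in one layer. A path in $H$ is *admissible* if it is flat and has length at most $3\rho$, or if it is not flat and has excess at most $\rho$. A single node counts as an admissible path.

**Lemma 2.1** *The graph $H$ has the following properties.*

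*(a) No arc leads to a lower layer. The reverse of a flat walk is a flat walk of the same length.*

*(b) Every $s$-$t$ path of $G$ with excess at most $\rho$ is the projection of an $s'$-$t'$ path of $H$.*

*(c) Every path of excess at most $\rho$ is admissible, and every admissible path has excess at most $5\rho$. Subpaths of admissible paths, and reverses of flat admissible paths, are admissible.*

*Proof:* Part (a) holds by construction. In the acyclic case a flat walk is a single node.

Part (b) is trivial in the acyclic case. Otherwise let $v_0,\dots,v_r$ be the path, and let $i_a=\max_{b\le a}\lfloor d(v_b)/\rho\rfloor$. For $b\le a$, the subpath from $v_b$ to $v_a$ has excess at least $d(v_b)-d(v_a)$, so $d(v_b)\le d(v_a)+\rho$. Hence $(v_a,i_a)$ is a node of $H$. The sequence $i_a$ is nondecreasing and starts at 0. Therefore $(v_0,i_0),\dots,(v_{r-1},i_{r-1}),t'$ is the required path.

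For (c), the values of $d$ within one layer differ by less than $2\rho$. So the length and the excess of a flat path differ by less than $2\rho$, which gives the first sentence. A subpath of a flat admissible path is flat and no longer. A subpath of any other admissible path has excess at most $\rho$. The claim about reverses follows from (a). ■

The algorithm maintains a set $A$ of *anchors*. It consists of $s'$, $t'$ and all nodes of the walks chosen so far. A *link* is an admissible path between two distinct anchors that has no anchor as an internal node. Let $\Gamma(A)$ be the directed graph on $A$ with an arc $a\to b$ whenever there is a link from $a$ to $b$.

The graph $\Gamma(A)$ can be built in polynomial time. By Lemma 2.1(a), an $a$-$b$ path is flat exactly when $a$ and $b$ lie in the same layer. So a link exists exactly when a shortest $a$-$b$ path avoiding the other anchors is admissible.

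**Algorithm $\mathcal A(G,k,M)$**

1. Build $H$. **let** $A_0\leftarrow\{s',t'\}$, and $\mathrm{load}(v)\leftarrow0$ for every node $v$.
2. **for** $j=1,\dots,T$
   - a. **if** a set $C$ of at most $6k$ deletable nodes separates $s'$ from $t'$ in $\Gamma(A_{j-1})$, **then return** the projection of $C$ to $G$.
   - b. Give each deletable node $v\in A_{j-1}$ the weight $2^{\mathrm{load}(v)}$, and every other node of $A_{j-1}$ the weight 0. Among the $s'$-$t'$ paths of minimum weight in $\Gamma(A_{j-1})$, choose one with the fewest arcs.
   - c. Replace each arc of this path by a link. Let $P_j$ be the resulting $s'$-$t'$ walk in $H$.
   - d. **let** $A_j\leftarrow A_{j-1}\cup V(P_j)$. Increase $\mathrm{load}(v)$ by one for each $v\in V(P_j)$.
3. **endfor**
4. **return** "fail".

Step 2.a is a minimum cut computation, and step 2.b is a shortest path computation. So the algorithm runs in polynomial time for $k\le N$. Note that $\mathrm{load}(v)$ counts the walks that contain $v$, without multiplicity.

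**Lemma 2.2** *If Algorithm $\mathcal A$ returns a set $F'$, then $|F'|\le6k$ and $\mathrm{dist}_{G-F'}(s,t)>d(t)+\rho$.*

*Proof:* The size bound is clear. Suppose that $G-F'$ has an $s$-$t$ path of excess at most $\rho$. By Lemma 2.1(b) it lifts to an $s'$-$t'$ path of $H$, and this path avoids $C$. Split it at the anchors. Each part has excess at most $\rho$, so it is a link by Lemma 2.1(c). This gives an $s'$-$t'$ path in $\Gamma(A_{j-1})$ that avoids $C$, a contradiction. ■

The next three lemmas concern a run that fails. Such a run constructs all the walks $P_1,\dots,P_T$.

**Lemma 2.3** *Every node occurs at most four times on $P_j$.*

*Proof:* A node of $A_{j-1}$ occurs at most once. Any other node $v$ occurs once for each link of $P_j$ that contains it.

The walk $P_j$ has at most one arc entering the layer of $v$ and at most one arc leaving it. A link through $v$ that is not flat contains one of these two arcs. So there are at most two such links.

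Suppose that three flat links $Q_1,Q_2,Q_3$ of $P_j$, in this order, contain $v$. Let $a$ be the first node of $Q_1$ and $b$ the last node of $Q_3$. The node $v$ splits the three links into six parts. Let $R$ be a shortest of these parts, and let $x$ be the anchor at its other end. By Lemma 2.1(a), $R$ can be traversed in either direction.

Following $Q_1$ from $a$ to $v$ and then $R$ to $x$ gives a flat walk of length at most $\lambda(Q_1)\le3\rho$. Following $R$ from $x$ to $v$ and then $Q_3$ to $b$ gives a flat walk of length at most $\lambda(Q_3)\le3\rho$. Neither walk has an internal anchor. Hence $\Gamma(A_{j-1})$ has the arc $a\to x$ unless $x=a$, and the arc $x\to b$ unless $x=b$.

On the path chosen in step 2.b, the part from $a$ to $b$ contains $x$ and has at least three arcs. We can replace it by at most two arcs without adding any node. This contradicts the choice of the path. So at most two flat links contain $v$. ■

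**Lemma 2.4** *At the end of a failing run, every deletable node $v$ has $\mathrm{load}(v)<T/(2k)$.*

*Proof:* Let $Y_j$ be the sum of $2^{\mathrm{load}(v)}$ over the deletable nodes of $A_j$ after iteration $j$, so that $Y_0=0$. Let $f_j$ be the number of deletable nodes in $A_j\setminus A_{j-1}$. Since $H$ has at most $2N$ nodes, $\sum_j f_j\le2N$.

In iteration $j$ the test in step 2.a fails. By the max-flow min-cut theorem, $\Gamma(A_{j-1})$ has $6k$ paths from $s'$ to $t'$, not necessarily distinct, such that each deletable node lies on at most one of them. So the path chosen in step 2.b has weight at most $Y_{j-1}/(6k)$.

The nodes of $A_{j-1}$ on $P_j$ are exactly the nodes of that path, and their weights double. Therefore
$$Y_j\le\Bigl(1+\frac1{6k}\Bigr)Y_{j-1}+2f_j .$$
It follows that $Y_T\le4N\,e^{T/(6k)}$. Since $\log(4N)\le T/(4k)$ and $(\log e)/6<1/4$, we get
$$\mathrm{load}(v)\le\log(4N)+\frac{T\log e}{6k}<\frac{T}{2k}.\qquad■$$

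Let $X$ be a set of nodes of $H$ other than $s'$ and $t'$. A *segment of generation $j$* is a maximal subwalk of $P_j$ that avoids $X$. The following lemma is the heart of the analysis. Its bound does not depend on the number of links in the walks.

**Lemma 2.5** *Let $S$ be the total number of segments of all generations. If some $P_j$ avoids $X$, then $H-X$ has an $s'$-$t'$ walk that is a concatenation of at most $2S-1$ admissible paths.*

*Proof:* We use two kinds of *legs* from a node $z$ to a node $z'$. In both, $z=z'$ is allowed.

* A *hop* is an admissible path from $z$ to $z'$ that avoids $X$.
* A *ride on a segment $\sigma$* is a triple $(z,\sigma,z')$ such that $z$ and $z'$ lie on $\sigma$ and the layer of $z$ is not higher than that of $z'$.

A *route* is a sequence of legs leading from $s'$ to $t'$ in which no two consecutive legs are rides. The layers never decrease along a route. Let $\mu$ be the number of hops of a route minus its number of rides.

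The walk $P_j$ that avoids $X$ is a single segment. We start with the route that consists of one ride on it from $s'$ to $t'$, for which $\mu=-1$. We change the route by two operations.

*Merging.* Suppose that the route has at least two rides on $\sigma$. Replace everything from the start of the first to the end of the last by one ride on $\sigma$. The result is a route. If $p$ rides lay strictly between the two, then at least $p+1$ hops lay between them. The number of rides drops by $p+1$, and the number of hops drops by at least $p+1$. So $\mu$ does not increase.

*Expanding.* Let $(z,\sigma,z')$ be a ride, where $\sigma$ has generation $i$. Fix an occurrence of $z$ and an occurrence of $z'$ on $\sigma$. We define a walk $W$ from $z$ to $z'$.

If the occurrence of $z$ is not later than that of $z'$, let $W$ be the subwalk between them. Otherwise $\sigma$ leads from $z'$ to $z$. Since the layer of $z$ is not higher than that of $z'$, this subwalk is flat by Lemma 2.1(a), and we let $W$ be its reverse.

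Split $W$ at all its internal nodes that belong to $A_{i-1}$, say $p$ of them. Each of the $p+1$ parts is a subpath of a link of $P_i$, or the reverse of a flat such subpath. By Lemma 2.1(c), each part is a hop.

Each splitting node is an internal node of $P_i$, so it differs from $s'$ and $t'$. It lies in $A_{i-1}\setminus X$, and hence on a segment of generation less than $i$. Replace the ride by the $p+1$ hops. At each splitting node, insert a ride from that node to itself on such an older segment.

The result is a route. One ride has been replaced by $p+1$ hops and $p$ rides, so $\mu$ increases by exactly 2.

Now process the segments in order of nonincreasing generation. If the route has rides on the current segment, merge them into one and expand it. An expansion creates rides only on segments of smaller generation, so no ride on a processed segment appears again.

At the end there are no rides, and at most $S$ expansions have been made. The number of hops is then $\mu\le2S-1$. ■

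**Theorem 2.1** *Let $G$ be undirected or directed acyclic. Suppose that some $F\subseteq D$ with $|F|\le k$ satisfies $\mathrm{dist}_{G-F}(s,t)\ge \mathrm{dist}_G(s,t)+M$. Then Algorithm $\mathcal A$ returns a set $F'\subseteq D$ with $|F'|\le6k$ and*
$$\mathrm{dist}_{G-F'}(s,t)>\mathrm{dist}_G(s,t)+\frac{M}{200\,k\lceil\log(4N)\rceil}.$$

*Proof:* By Lemma 2.2 it suffices to show that the algorithm does not fail. Suppose that it does. Let $X$ be the set of all copies in $H$ of the vertices of $F$. Then $|X|\le2k$, and Lemma 2.4 gives
$$\sum_{j=1}^T|X\cap V(P_j)|=\sum_{v\in X}\mathrm{load}(v)<T.$$
Hence some $P_j$ avoids $X$.

By Lemma 2.3, each walk $P_j$ has at most $1+4|X\cap V(P_j)|$ segments. So $S<5T$. By Lemma 2.5, $H-X$ has an $s'$-$t'$ walk made of fewer than $10T$ admissible paths. By Lemma 2.1(c), its excess is less than $50T\rho=M$.

Its projection is an $s$-$t$ walk in $G-F$ of length less than $d(t)+M$. This contradicts the assumption on $F$. ■

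**Theorem 2.2** *In undirected graphs and in directed acyclic graphs with nonnegative integer lengths, a length-bounded cut of size $O(\mathrm{OPT}^2\log N\log\ell)$ can be found in polynomial time. This holds for both the edge and the vertex version.*

*Proof:* Assume that $\mathrm{OPT}\ge1$. We make one try for each $k=1,\dots,|D|$, starting from the input graph.

While the $s$-$t$ distance in the current graph is at most $\ell$, let $M$ be $\ell+1$ minus that distance. Discard the vertices that $s$ cannot reach, run Algorithm $\mathcal A$, and delete the returned set. If the algorithm fails, abandon the try. We output the smallest cut obtained over all tries.

Let $\beta=200k\lceil\log(4N)\rceil$. By Lemma 2.2, each round that does not fail replaces $M$ by a value less than $(1-1/\beta)M$. Initially $M\le\ell+1$, and a further round is made only if $M\ge1$. So a try has $O(\beta\log\ell)$ rounds, and the total time is polynomial.

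Consider the try with $k=\mathrm{OPT}$. In each round, the vertices of a fixed optimal cut that are still present raise the distance to at least $\ell+1$. So no round fails, by Theorem 2.1. This try deletes at most $6k\cdot O(\beta\log\ell)=O(k^2\log N\log\ell)$ vertices. ■

## 3 Approximation Ratios in Terms of the Graph Size

Theorem 2.2 is strong when the optimum is small. When it is large we use two stages, greedy deletion followed by a minimum cut. This scheme and its analysis are not new; compare [2, 14, 15].

**Theorem 3.1** *In undirected graphs and in directed acyclic graphs with unit lengths and unit costs, Length-Bounded Cut can be approximated in polynomial time within*

*(a) $O(m^{1/3}\log^{2/3}m)$ in the edge version;*

*(b) $O(\sqrt{n\log n})$ in the edge version in simple graphs;*

*(c) $O(n^{1/3}\log^{2/3}n)$ in the vertex version.*

*Proof:* Let $k=\mathrm{OPT}\ge1$. We may assume that $\ell\le n$. Theorem 2.2 gives the ratio $\alpha=O(k\log^2m)$ in case (a), and $\alpha=O(k\log^2n)$ in cases (b) and (c).

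Here is a second algorithm, with an integer parameter $h\ge1$. While the $s$-$t$ distance is at most $\min\{\ell,h\}$, delete all edges (respectively, all internal vertices) of a shortest $s$-$t$ path. The deleted sets are disjoint, and an optimal cut meets each of them. So this stage costs at most $hk$.

If the distance is still at most $\ell$, delete an ordinary minimum $s$-$t$ cut. In this case the distance exceeds $h$. Let $V_i$ be the set of vertices at distance $i$ from $s$, and bound the minimum cut as in [4].

* The edges from $V_i$ to $V_{i+1}$, for $0\le i<h$, form $h$ disjoint cuts. One of them has at most $m/h$ edges.
* Some $i<h$ has $|V_i|+|V_{i+1}|\le2n/h$. In a simple graph the corresponding cut has at most $(n/h)^2$ edges.
* The sets $V_1,\dots,V_h$ are disjoint vertex cuts. One of them has at most $n/h$ vertices.

We try every $h\le n+m$. The choices $h=\lceil\sqrt{m/k}\rceil$, $h=\lceil(n^2/k)^{1/3}\rceil$ and $h=\lceil\sqrt{n/k}\rceil$ show that the second algorithm has ratio
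$$\gamma=O\bigl(\sqrt{m/k}\bigr),\qquad \gamma=O\bigl((n^2/k)^{1/3}\bigr),\qquad \gamma=O\bigl(\sqrt{n/k}\bigr)$$
in cases (a), (b) and (c), respectively.

We output the better of the two solutions. In cases (a) and (c) use $\min\{\alpha,\gamma\}\le(\alpha\gamma^2)^{1/3}$. In case (b) use $\min\{\alpha,\gamma\}\le(\alpha\gamma^3)^{1/4}$. In each case $k$ cancels, and the stated ratio follows. ■

With arbitrary costs or lengths the second stage above is not available, but Theorem 2.2 still gives a square root bound.

**Theorem 3.2** *Let $G$ be undirected or directed acyclic, with nonnegative integer lengths and nonnegative rational deletion costs. The minimum cost length-bounded cut can be approximated in polynomial time within $O(\sqrt{m\log m\log\ell})$ in the edge version, and within $O(\sqrt{n\log n\log\ell})$ in the vertex version.*

*Proof:* Use the form of Section 2. Let $w(v)$ be the cost of $v\in D$, and let $\mathrm{OPT}$ now denote the minimum cost. The case $\mathrm{OPT}=0$ is solved by deleting all vertices of cost zero. Otherwise, by trying polynomially many doubling values as in [15], we may assume that we know $\Delta$ with $\mathrm{OPT}\le\Delta<2\,\mathrm{OPT}$. Put
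$$q=|D|,\qquad \Lambda=\lceil\log N\rceil\lceil\log\ell\rceil,\qquad B=\bigl\lceil\sqrt{q/\Lambda}\,\bigr\rceil,\qquad u=\Delta/B .$$

If $q\le\Lambda$, delete all vertices of cost at most $\Delta$. This is a feasible cut of cost at most $q\Delta\le\sqrt{q\Lambda}\,\Delta$. So assume that $q>\Lambda$.

Delete all vertices of cost less than $u$. This costs at most $qu\le\sqrt{q\Lambda}\,\Delta$. Make the vertices of cost greater than $\Delta$ undeletable. Replace every other $v\in D$ by $\lfloor w(v)/u\rfloor$ deletable twins, each with the same neighbors and edge lengths as $v$.

The new graph is again undirected or acyclic, and it has at most $NB\le N^2$ vertices. Deleting all twins of the remaining vertices of an optimal cut is feasible. So the new unit cost instance has optimum at most $B$.

Theorem 2.2 finds a cut of $O(B^2\Lambda)$ twins. Delete from $G$ every vertex all of whose twins are in this cut. The result is feasible, since a surviving path would lift to a surviving path of the same length. As $w(v)\le2u\lfloor w(v)/u\rfloor$, these vertices cost
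$$O(uB^2\Lambda)=O(B\Lambda)\,\Delta=O(\sqrt{q\Lambda})\,\Delta .$$

Finally, $q=m$ in the edge version and $q\le n$ in the vertex version. ■

## 4 Approximation Algorithms for Related Problems

In the Shortest Path Interdiction problem [8] we are given a budget $k$, and we want to delete $k$ edges (or vertices) so as to maximize the $s$-$t$ distance. Under the Unique Games Conjecture it has no constant ratio, even if the budget may be exceeded by a constant factor [9]. Our guarantee is for the *increase* of the distance, which is a stronger requirement than a guarantee for the distance itself.

**Theorem 4.1** *Let $G$ be undirected or directed acyclic, with nonnegative integer lengths. Let $I_k$ be the largest increase of the $s$-$t$ distance that $k$ deletions can achieve. In polynomial time we can find at most $6k$ deletions that increase the distance by at least $I_k/(400k\lceil\log(4N)\rceil)$, where $N\le n+m$.*

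*Proof:* If $k$ deletions can disconnect $s$ from $t$, return a minimum cut. Otherwise $I_k$ is an integer between 0 and $\lambda(E)$, and we may assume that $I_k\ge1$. Run Algorithm $\mathcal A$ for $M=1,2,4,\dots$ up to $\lambda(E)$, and keep the best set returned. One of these values satisfies $I_k/2<M\le I_k$, and Theorem 2.1 applies to it. ■

In the DAG Vertex Deletion problem we are given a directed acyclic graph and an integer $L$. We want to delete the fewest vertices so that no path with $L$ vertices remains. The ratio $L$ is easy to obtain, and for constant $L$ it is optimal under the Unique Games Conjecture [13]. The following bound is independent of $L$.

**Theorem 4.2** *DAG Vertex Deletion can be approximated in polynomial time within $O(\min\{\mathrm{OPT}\cdot\log^2n,\ \sqrt n\log n\})$.*

*Proof:* Assume that $L\le n$, and number the vertices $1,\dots,n$ in topological order. Add a source $s=0$ with arcs to all these vertices, and a sink $t=n+1$ with arcs from all of them. Give each arc $(i,j)$ the length $j-i-1\ge0$.

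An $s$-$t$ path with $p$ internal vertices has length $(n+1)-(p+1)=n-p$. So the feasible solutions are exactly the length-bounded vertex cuts for $\ell=n-L$. Now apply Theorems 2.2 and 3.2. ■

## 5 Conclusions

We have shown that Length-Bounded Cut has an $O(\mathrm{OPT}\cdot\log m\log\ell)$-approximation algorithm in undirected and in acyclic graphs. For unit lengths and costs this gives ratios that are polynomially smaller than the integrality gap of the natural linear program.

The restriction on the graph is needed in the expanding step of Lemma 2.5, where a segment may have to be traversed backwards. We do not know whether Theorem 2.2 holds in directed graphs with cycles. Our method also does not improve the ratio for general Label Cut. The main remaining question for Length-Bounded Cut is whether the factor $\mathrm{OPT}$ can be removed, which would give a polylogarithmic ratio.

## References

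[1] Y. Afek, A. Bremler-Barr, H. Kaplan, E. Cohen, M. Merritt. Restoration by path concatenation: fast recovery of MPLS paths. *Distributed Computing*, **15**(4):273–283, 2002.

[2] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, **7**(1), Article 4, 2010. Preliminary version in ICALP 2006.

[3] E. Chlamtáč, P. Kolman. How to cut a ball without separating: improved approximations for length bounded cut. In Proceedings of APPROX/RANDOM, 2020.

[4] S. Even, R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, **4**(4):507–518, 1975.

[5] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, **37**(2):630–652, 2007.

[6] P. A. Golovach, D. M. Thilikos. Paths of bounded length and their cuts: parameterized complexity and algorithms. *Discrete Optimization*, **8**(1):72–86, 2011.

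[7] V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

[8] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, J. Zhao. On short paths interdiction problems: total and node-wise limited interdiction. *Theory of Computing Systems*, **43**(2):204–233, 2008.

[9] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In Proceedings of ICALP, 2017. arXiv:1607.05133.

[10] L. Lovász, V. Neumann-Lara, M. Plummer. Mengerian theorems for paths of bounded length. *Periodica Mathematica Hungarica*, **9**(4):269–276, 1978.

[11] A. R. Mahjoub, S. T. McCormick. Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation. *Mathematical Programming*, **124**:271–284, 2010.

[12] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, **79**(1):144–151, 2013.

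[13] O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, **9**:759–781, 2013.

[14] P. Zhang, B. Fu, L. Tang. Simpler and better approximation algorithms for the unweighted minimum label $s$-$t$ cut problem. *Algorithmica*, **80**(1):398–409, 2018.

[15] P. Zhang, L. Tang, W. Zhao, J.-Y. Cai, A. Li. Approximation and hardness results for Label Cut and related problems. Manuscript. A version by P. Zhang, J.-Y. Cai, L. Tang and W. Zhao appeared in Proceedings of TAMC, 2009.
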